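# Exact Asymptotics of the k-cover Time for Learning and Testing Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Ding and Li reduced the learning and testing of a Markov chain from one trajectory to its $k$-cover time, the expected time needed to visit each state $k$ times. For reversible chains they determined this time up to constant factors.

We determine its asymptotic value. For every reversible chain and every $k$, the $k$-cover time is $(1+o(1))\Psi_k^2/2$ whenever it is much larger than the hitting time. Here $\Psi_k$ is the expected maximum of an explicit Gaussian field plus independent chi variables. For chains without negative eigenvalues, such as lazy chains, the error is at most the hitting time times a logarithm, and this order of error is attained.

The proof uses a Ray–Knight theorem for integer visit counts. It gives sharp constants in the reduction from Markov chains to independent samples. It also shows that a second cover of any reversible $n$-state chain costs only $O(\ln\ln n)$ hitting times.

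**Keywords:** Markov chains, learning and testing, cover times, isomorphism theorems

## 1. Introduction

Many learning and testing problems for discrete distributions have a Markovian version, in which the data form a single trajectory and the error is measured in the infinity matrix norm (Wolfer and Kontorovich, 2019). Each visit to a state yields one sample from its row of the transition matrix. An algorithm that needs $k$ independent samples can therefore be run on all rows once every state has been visited $k$ times. Chan, Ding and Li (2021) developed this reduction and studied how long that takes.

Let $M=(p_{ij})$ be an irreducible reversible chain on $[n]$, $n\ge2$, with stationary distribution $\pi$ and $\pi_*=\min_i\pi_i$. Visits are counted at times $1,2,\dots$. Let $\tau^{(k)}_{\rm cov}$ be the first time by which all states have $k$ visits. The *$k$-cover time* is $t^{(k)}_{\rm cov}=\max_i\mathbb E_i\tau^{(k)}_{\rm cov}$, and $t_{\rm cov}=t^{(1)}_{\rm cov}$. The sample complexity bounds for reversible chains in Chan, Ding and Li (2021, Theorem 20) rest on their Lemma 13 and Theorem 19, which state that
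$$t^{(k)}_{\rm cov}=\Theta(t_{\rm cov}+k/\pi_*).$$

We replace this estimate by a formula. Let $\tau_j=\min\{t\ge1:X_t=j\}$ and $t_{\rm hit}=\max_{i,j}\mathbb E_i\tau_j$. For $i\ne j$, let $\kappa_{ij}=\mathbb E_i\tau_j+\mathbb E_j\tau_i$ be the commute time. Let $\psi$ be a centered Gaussian field with
$$\mathbb E(\psi_i-\psi_j)^2=\kappa_{ij}-\frac1{\pi_i}-\frac1{\pi_j}+2\theta\,\frac{p_{ij}}{\pi_j}\qquad(i\neq j),\tag{1}$$
where $\theta=0$ if $M$ has no negative eigenvalue and $\theta=1$ otherwise. Independently of $\psi$, take independent chi variables $\chi_{2k,i}$ with $2k$ degrees of freedom. Define
$$\Psi_k=\mathbb E\max_{i\in[n]}\Big(\psi_i+\frac{\chi_{2k,i}}{\sqrt{\pi_i}}\Big),\qquad \ell_k=\ln\Big(2+\frac{t^{(k)}_{\rm cov}}{t_{\rm hit}}\Big).\tag{2}$$
One always has $\ell_k\le\ln(2+2k+2\ln n)$. Our results hold for all $k\geq 1$, with absolute implied constants.

1. **All reversible chains (Theorem 10).**
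$$\sqrt{2t^{(k)}_{\rm cov}}=\Psi_k+O\big(\sqrt{t_{\rm hit}\,\ell_k}\big).$$
Thus $t^{(k)}_{\rm cov}\sim\Psi_k^2/2$ whenever $t_{\rm hit}=o(t_{\rm cov}+k/\pi_*)$.

2. **Nonnegative spectrum (Theorem 8).** If $M$ has no negative eigenvalue, then
$$t^{(k)}_{\rm cov}=\tfrac12\Psi_k^2+O(t_{\rm hit}\,\ell_k),$$
and the order of this error cannot be lowered.

3. **Sharp constants (Corollary 11 and Theorem 13).** In the regime of item 1,
$$t^{(k)}_{\rm cov}\le(1+o(1))\big(\sqrt{t_{\rm cov}}+\sqrt{k/\pi_*}\big)^2.$$
The two-dimensional torus attains equality for every $k$. The same trajectory length suffices for learning and testing at fixed confidence.

4. **Further covers (Theorem 12).** Every reversible chain satisfies $t^{(k)}_{\rm cov}-t_{\rm cov}=O(k\,t_{\rm hit}\,\ell_k)$.

The closest earlier work falls into three groups.

- **Cover times and the free field.** Let $\Lambda$ be the expected maximum of the Gaussian free field $\eta$. Ding, Lee and Peres (2012) proved $t_{\rm cov}\asymp\Lambda^2$. After work of J. Ding (2014), Zhai (2018) proved $t_{\rm cov}=\Lambda^2/2+O(\sqrt{t_{\rm hit}t_{\rm cov}})$ on all networks. Item 1 is a counterpart for every $k$. For $k=1$, Theorem 12 lowers Zhai's error to $O(t_{\rm hit}\ell_1)$.

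- **Multiple covers.** Newman and Shepp (1960) solved the coupon collector's case for fixed $k$. Holst (1986) treats that case through maxima of gamma variables, a representation which (2) extends. Winkler and Zuckerman (1996) introduced the blanket time. Holmes and Peres (2026) proved that $k$-cover times increase with laziness. They report that the thesis of Q. Ding (2026, Chapter 3) bounds the cost of a second cover. We have not seen the thesis, and claim no priority over it for the case $k=2$ of item 4.

- **Local times and visit counts.** The Ray–Knight theorem of Eisenbaum et al. (2000) describes occupation times in continuous time. It suggests using $\mathbb E\max_i(\eta_i+\sqrt{2k/\pi_i})$ in place of $\Psi_k$. For visit counts this gives the wrong constant, even for independent samples (Example 1). Abe, Biskup and Lee (2019) observed in planar domains that passing to discrete time subtracts a white noise from the free field. A similar subtraction appears in (1).

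Our results concern reversible chains only. When $t^{(k)}_{\rm cov}$ has the same order as $t_{\rm hit}$, they determine it only up to constant factors.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\sigma^2=2t_{\rm hit}$.

### 2.1. Hitting Times and Networks

We use standard network identities; see Aldous and Fill (2002). For the conductances $\pi_ip_{ij}$, the effective resistance between $i\neq j$ is $\kappa_{ij}$, and
$$\mathbb P_i(\tau_j<\tau_i)=\frac1{\pi_i\kappa_{ij}},\qquad\text{so}\qquad \frac1{\pi_i}\le\kappa_{ij}\le\sigma^2.\tag{3}$$
Since $\tau_j^p\le p!\,\#\{0\le s_1\le\dots\le s_p<\tau_j\}$, the Markov property gives
$$\mathbb E_i\tau_j^p\le p!\,t_{\rm hit}^{p-1}\,\mathbb E_i\tau_j,\qquad \mathbb E_ie^{\tau_j/\sigma^2}\le2.\tag{4}$$
The corresponding exponential moment of the time of the $k$th visit is at most $2^k$. By Jensen's inequality, from any start, the expected time to visit each of $J\ge1$ given states $k$ times is at most
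$$\sigma^2(k+\ln J).\tag{5}$$

For nonempty $U\subseteq[n]$, the chain observed only while in $U$ has transition matrix
$$P=M_{UU}+M_{UU^c}(I-M_{U^cU^c})^{-1}M_{U^cU}.\tag{6}$$
This matrix is self-adjoint on $\ell^2(U,\pi)$, and the conductances $\pi_iP_{ij}$ give the same resistances $\kappa_{ij}$. Let $1=\lambda_1>\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $f_s$. For distinct $i,j\in U$, writing $d_s=(f_s(i)-f_s(j))^2$, we have
$$\sum_{s\ge2}\frac{d_s}{1-\lambda_s}=\kappa_{ij},\qquad \sum_sd_s=\frac1{\pi_i}+\frac1{\pi_j},\qquad \sum_s\lambda_sd_s=\frac{P_{ii}}{\pi_i}+\frac{P_{jj}}{\pi_j}-\frac{2P_{ij}}{\pi_j}.\tag{7}$$
We call $U$ *positive* if $P$ has no negative eigenvalue. The second term in (6) is positive semidefinite, so $U$ is positive whenever $M_{UU}$ is positive semidefinite.

### 2.2. Gaussian Fields

We use two standard facts (Adler and Taylor, 2007; Boucheron, Lugosi and Massart, 2013).

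- **Concentration.** An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$. It exceeds its mean by $a\sqrt{2u}$ with probability at most $e^{-u}$. In particular, $\mathbb E\chi_d\ge\sqrt{d-1}$.
- **Sudakov–Fernique inequality.** If centered Gaussian fields satisfy $\mathbb E(\xi_i-\xi_j)^2\le\mathbb E(\xi'_i-\xi'_j)^2$ for all $i,j$, then $\mathbb E\max_i(\xi_i+c_i)\le\mathbb E\max_i(\xi_i'+c_i)$ for all real $c_i$.

Below, $g_s$ and $g_i'$ are independent standard Gaussians. The *free field* $\eta$ is centered Gaussian with $\mathbb E(\eta_i-\eta_j)^2=\kappa_{ij}$. Put $\Lambda_U=\mathbb E\max_{i\in U}\eta_i$ and $\Lambda=\Lambda_{[n]}$. Expected maxima depend only on increments, so a field may be pinned to zero at any state.

The field in (1) exists by (7). On a positive set, $\sum_{s\ge2}\sqrt{\lambda_s/(1-\lambda_s)}\,g_sf_s$ satisfies (1) with $\theta=0$. For any $M$, the field $(M\eta)_i+\sqrt{p_{ii}/\pi_i}\,g_i'$ satisfies (1) with $\theta=1$, because $\lambda^2/(1-\lambda)=1/(1-\lambda)-1-\lambda$.

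The increments of $\psi_i+g'_i/\sqrt{\pi_i}$ have variance at least $\kappa_{ij}$, with equality when $\theta=0$. Since $\chi_{2k}$ stochastically dominates $g'_i$, we get the first of the bounds
$$\Lambda\le\Psi_k,\qquad \sqrt{(2k-1)/\pi_*}\le\Psi_k.\tag{8}$$
The second comes from a single term of the maximum in (2).

**Theorem 1 (Lupu, 2016; Zhai, 2018, Theorem 3.1)** *Run the chain with unit exponential holding times from $o$ until it has spent time $\pi_ot$ at $o$. Let $\pi_iL_i$ be the time spent at $i$, and pin $\eta_o=0$. Then $(\sqrt{2L_i})_i$ is stochastically dominated by $((\eta_i+\sqrt{2t})_+)_i$.*

**Lemma 2 (Adding degrees of freedom)** *For integers $d\ge2$ and $j\ge0$, the variable $\chi_{d+j}$ is stochastically dominated by $\chi_d+\sqrt j$.*

**Proof** Let $R$ and $\tilde R$ be Bessel processes of dimensions $d$ and $d+j$, started at zero and driven by the same Brownian motion. At time 1 their laws are $\chi_d$ and $\chi_{d+j}$. The difference $D=\tilde R-R$ is continuous and is differentiable at positive times. Where $D>0$,
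$$D'=\frac{d+j-1}{2\tilde R}-\frac{d-1}{2R}\le\frac j{2\tilde R}\le\frac j{2D}.$$
Hence $(D_+^2)'\le j$, and $D\le\sqrt j$ at time 1. ∎

Section 3 proves the isomorphism theorem and controls the extra loops that it introduces. Section 4 treats positive sets. Section 5 passes to all reversible chains and to learning and testing.

## 3. A Ray–Knight Theorem for Visit Counts

In this section and the next, $U$ is a positive set and $o\in U$. The field $\psi$ on $U$ satisfies (1) with $\theta=0$ and is pinned by $\psi_o=0$. Start the chain at $o$, and let $N^m\in\mathbb Z_{\ge0}^U$ count its visits up to the $m$th return to $o$. Thus $N^m_o=m$, and $N^m$ is a sum of $m$ independent copies of $N^1$.

### 3.1. The Isomorphism

Let $Q$ be the restriction of $P$ to $U\setminus\{o\}$. Give each sequence $(i_1,\dots,i_l)$ in $U\setminus\{o\}$, with $l\geq1$, the weight $l^{-1}Q_{i_1i_2}\cdots Q_{i_li_1}$. Let $\mu$ be the resulting finite measure on vectors $\gamma$ of visit counts. This is the loop measure of Le Jan (2011).

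Let $S^\alpha$ be the sum of the points of a Poisson process of intensity $\alpha\mu$, independent of the chain, and put $S=S^{1/2}$. Write $z^\gamma=\prod_{i\neq o}z_i^{\gamma_i}$, and let $D_z$ denote the diagonal matrix with entries $z_i$, of the appropriate size. Expanding the logarithm in traces gives
$$\int z^\gamma\,d\mu=-\ln\det(I-QD_z),\qquad \mathbb Ez^S=\Big(\frac{\det(I-Q)}{\det(I-QD_z)}\Big)^{1/2}.\tag{9}$$

Such determinants also describe Poisson variables with squared Gaussian means (McCullagh and Møller, 2006). We combine this fact with a decomposition at the root, as Le Jan does for continuous local times.

**Theorem 3 (Isomorphism for visit counts)** *Let $m\geq0$, and let $b_m=\chi_{2m+1}/\sqrt{\pi_o}$ be independent of $\psi$. Then*
$$(N^m_i+S_i)_{i\ne o}\ \overset{d}{=}\ \Big(\mathrm{Poi}\big(\tfrac12\pi_i(b_m-\psi_i)^2\big)\Big)_{i\ne o},$$
*where the Poisson variables are independent given $b_m$ and $\psi$.*

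**Proof** For $z\in[0,1]^U$ with $z_o<1$, we compute in two ways the integral
$$K(z)=\int_{\mathbb R}\mathbb E\exp\Big(-\frac12\sum_{i\in U}\pi_i(1-z_i)(b-\psi_i)^2\Big)\,db.$$

Give $b$ Lebesgue measure. By the spectral construction of $\psi$, the distribution of $b\mathbf 1-\psi$ is a constant multiple of the image of $e^{-\langle y,(I-P)y\rangle_\pi/2}\,dy$ under $y\mapsto P^{1/2}y$. Up to factors independent of $z$, therefore,
$$K(z)\propto\int e^{-\langle y,(I-P^{1/2}D_zP^{1/2})y\rangle_\pi/2}\,dy\propto\det(I-PD_z)^{-1/2}.$$
Taking a Schur complement gives
$$\det(I-PD_z)=\det(I-QD_z)\big(1-z_o\mathbb Ez^{N^1}\big).$$
By (9), the coefficient of $z_o^m$ in $K$ is thus a positive constant times $\mathbb Ez^{N^m+S}$.

Alternatively, expand $e^{z_o\pi_ob^2/2}$ in the definition of $K$. The same coefficient is a positive constant times
$$\int_{\mathbb R}b^{2m}e^{-\pi_ob^2/2}\;\mathbb E\exp\Big(-\frac12\sum_{i\ne o}\pi_i(1-z_i)(b-\psi_i)^2\Big)\,db.$$
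The integrand is even in $b$, and on $b>0$ the weight $b^{2m}e^{-\pi_ob^2/2}$ is proportional to the density of $b_m$. The two vectors in the theorem therefore have proportional generating functions. Both functions equal 1 when all their arguments are 1, so they coincide. ∎

### 3.2. Removing the Loops

A *demand* is a vector $\mathbf k$ of positive integers indexed by $U$. Vectors are ordered coordinatewise. For $h\ge0$, put $\mathbf k[h]=(k_i+\lfloor\pi_ih\rfloor)_i$. Define
$$T(\mathbf k)=\frac1{\pi_o}\sum_{m\ge0}\mathbb P(N^m\not\ge\mathbf k),\qquad W(\mathbf k)=\frac1{\pi_o}\sum_{m\ge0}\mathbb P(N^m+S\not\ge\mathbf k).$$
Clearly $W\le T$. Let $\tau_{\mathbf k}$ be the first time the chain meets the demand. By Wald's identity, $T(\mathbf k)$ is the expected time of the first visit to $o$ at or after $\tau_{\mathbf k}$. Hence
$$\mathbb E_o\tau_{\mathbf k}\le T(\mathbf k)\le\mathbb E_o\tau_{\mathbf k}+t_{\rm hit}.\tag{10}$$

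Theorem 3 describes $W$, so we need to bound how much the loops help. Part (c) of the next lemma adapts an argument of Ding, Lee and Peres (2012).

**Lemma 4 (Loops through a state)** *Let $i\ne o$, and put $\omega_i=1-1/(\pi_i\kappa_{oi})$. Let $\mu_i$ be the restriction of $\mu$ to $\{\gamma_i\ge1\}$.*

*(a) Given $N^1_i\ge1$, the vector $N^1$ stochastically dominates the sum of the points of a Poisson process of intensity $\mu_i$.*

*(b) For $l\ge1$, we have $\mu\{\gamma_i=l\}=\omega_i^l/l$.*

*(c) For every demand and every $m$, we have $\mathbb P(N^m\not\ge\mathbf k)\le2\,\mathbb P(N^m+S\not\ge\mathbf k[\sigma^2])$.*

**Proof** Consider an excursion that visits $i$. Count its visits strictly after the first visit to $i$, up to and including the last visit to $i$. Summing over paths, these counts have generating function
$$\frac{(I-QD_z)^{-1}_{ii}}{(I-Q)^{-1}_{ii}}=\exp\int(z^\gamma-1)\,d\mu_i.$$
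The equality follows from Cramer's rule and (9), applied with and without the state $i$. This proves (a).

Set $z_j=1$ for all $j\ne i$. By (3), the left side becomes $(1-\omega_i)/(1-\omega_iz_i)$. This proves (b).

By (b), $\mathbb ES_i\le\pi_i\sigma^2/2$. So $S_i\le\lfloor\pi_i\sigma^2\rfloor$ with probability at least $1/2$, and this is trivially true at $o$. For (c), condition on $N^m$ and apply this bound at one state whose demand is unmet. ∎

The factor 2 in (c) is too large for our purposes. To remove it, we compare the effect of one more loop with that of one more excursion. This comparison of derivatives is in the spirit of Aizenman and Grimmett (1991).

**Lemma 5 (Cost of removing the loops)** *Let $B\ge\sigma^2$ and $h=\sigma^4/B$. If $T(\mathbf k[h])\le B$, then*
$$T(\mathbf k)\le W(\mathbf k[h])+\sigma^2\big(3+2\ln(B/\sigma^2)\big).$$

**Proof** Put $x_0=h\sigma^2/B$ and $L=3+\ln(\sigma^2/x_0)=3+2\ln(B/\sigma^2)$. For a count vector $v$, let
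$$D(v)=\max_i\frac{k_i-1-v_i}{\pi_i}.$$
For $u\in[0,h]$, we have $v\not\ge\mathbf k[u]$ exactly when $x:=D(v)+u\ge0$. In that case define
$$\beta_u(v)=\mu\{\gamma:v+\gamma\ge\mathbf k[u]\},\qquad e_u(v)=\mathbb P(v+N^1\ge\mathbf k[u]).$$
Otherwise set both quantities to zero.

Suppose $\beta=\beta_u(v)>0$, and let $i$ attain $D(v)$. Every loop counted by $\beta$ has $\gamma_i>\pi_ix\geq 0$, so $i\ne o$. Use Lemma 4(b) and split the sum at $l=\pi_i\sigma^2$:
$$\beta\le\sum_{l>\pi_ix}\frac{\omega_i^l}l\le1+\ln_+\frac{\sigma^2}x+\frac1{\pi_i\sigma^2(1-\omega_i)}\le2+\ln_+\frac{\sigma^2}x.$$
By (3), an excursion visits $i$ with probability at least $1/(\pi_o\sigma^2)$. The Poisson process in Lemma 4(a) contains a loop counted by $\beta$ with probability $1-e^{-\beta}$. Thus
$$e_u(v)\ge\frac{1-e^{-\beta}}{\pi_o\sigma^2}\ge\frac{\beta}{(1+\beta)\pi_o\sigma^2}.$$
Combining the two estimates, for all $v$ and $u$,
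$$\beta_u(v)\le L\pi_o\sigma^2e_u(v)+\mathbf 1_{\{0\le x<x_0\}}\Big(2+\ln\frac{\sigma^2}x\Big).\tag{11}$$
The average of the last term over $u\in[0,h]$ is at most $(x_0L/h)\,\mathbf 1\{v\not\ge\mathbf k[h]\}$.

Now let $F(\alpha,u)=\pi_o^{-1}\sum_m\mathbb P(N^m+S^\alpha\not\ge\mathbf k[u])$. As $\alpha$ increases, loops arrive with intensity $\mu$. Therefore
$$F(0,u)-F(\tfrac12,u)=\int_0^{1/2}\frac1{\pi_o}\sum_m\mathbb E\,\beta_u(N^m+S^\alpha)\,d\alpha.$$
The increasing sequence $(N^m+S^\alpha)_m$ passes from an unmet demand to a met one at most once. Hence $\sum_m\mathbb E\,e_u(N^m+S^\alpha)\le1$.

Insert (11) and average over $u$. Since $F(0,u)\ge T(\mathbf k)$ and $F(\frac12,u)\le W(\mathbf k[h])$, we obtain
$$T(\mathbf k)-W(\mathbf k[h])\le\frac12\Big(L\sigma^2+\frac{x_0L}h\,T(\mathbf k[h])\Big)\le L\sigma^2.\qquad∎$$

## 4. The k-cover Time of Chains with Nonnegative Spectrum

For a demand $\mathbf k$, take independent variables $\rho_i=\chi_{2k_i}/\sqrt{\pi_i}$, independent of $\psi$ and $b_m$. Define
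$$Y=\max_{i\ne o}(\psi_i+\rho_i),\qquad Z=\max(\rho_o,Y),\qquad\Psi(\mathbf k)=\mathbb EZ,$$
where an empty maximum is $-\infty$. Each $\rho_i$ is a scaled norm of a Gaussian vector, and $\operatorname{Var}\psi_i+1/\pi_i\le\sigma^2$. So $Z$ is a $\sigma$-Lipschitz function of a standard Gaussian vector.

By Lemma 2, the variable $Z$ for the demand $\mathbf k[h]$ is stochastically dominated by $Z+\sqrt{2h}$. In particular,
$$\Psi(\mathbf k[h])\le\Psi(\mathbf k)+\sqrt{2h}.\tag{12}$$

### 4.1. Two Gaussian Estimates

Put $q_m=\mathbb P(m<k_o\text{ or }b_m<Y)$ and $\Phi(\mathbf k)=\pi_o^{-1}\sum_mq_m$. The function $\Phi$ is nondecreasing.

**Lemma 6 (Evaluating the Gaussian side)** *We have $\mathbb P(N^m+S\not\ge\mathbf k)\le q_m$. The difference $\Phi-W$ is nonnegative and nonincreasing in $\mathbf k$. Moreover,*
$$\tfrac12\Psi(\mathbf k)^2\le\Phi(\mathbf k)\le\tfrac12\Psi(\mathbf k)^2+\tfrac32\sigma^2.$$

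**Proof** Since $\chi_{2k_i}^2/2$ has the gamma law of shape $k_i$,
$$\mathbb P\big(\mathrm{Poi}(\pi_iy^2/2)<k_i\big)=\mathbb P(\rho_i>|y|).$$
By Theorem 3,
$$\mathbb P(N^m+S\not\ge\mathbf k)=\mathbb P\big(m<k_o\text{ or }|b_m-\psi_i|<\rho_i\text{ for some }i\ne o\big).$$
This event is contained in the one defining $q_m$. The difference of their probabilities is
$$\mathbb P\big(m\ge k_o,\ \ |b_m-\psi_i|\ge\rho_i\text{ for all }i\ne o,\ \ \psi_i>b_m\text{ for some }i\big),$$
which is nonincreasing in $\mathbf k$. This proves the first two claims.

Define $q_m'$ like $q_m$, with $\chi_{2m+2}$ in place of $\chi_{2m+1}$. Then $q_{m+1}\le q'_m\le q_m$. The density of $\chi_{2m+2}/\sqrt{\pi_o}$ at $b$ is $\pi_ob\,\mathbb P(\mathrm{Poi}(\pi_ob^2/2)=m)$. Consequently,
$$\frac1{\pi_o}\sum_mq_m'=\int_0^\infty b\,\mathbb P(\rho_o>b\text{ or }Y>b)\,db=\tfrac12\mathbb EZ^2.$$
Thus $0\le\Phi(\mathbf k)-\frac12\mathbb EZ^2\le1/\pi_o\le\sigma^2$. Finally, $\operatorname{Var}Z\le\sigma^2$. ∎

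The next proof is a Gaussian analogue of the random ordering argument of Matthews (1988).

**Lemma 7 (Chi noise versus Gaussian noise)** *For an integer $k\geq1$, let $\Psi=\Psi(k\mathbf 1)$. Then*
$$\Psi^2\le\Lambda_U^2+Ck\sigma^2\ln(2+\Psi^2/\sigma^2).$$

**Proof** Write $\rho_i=|\mathbf g_i|/\sqrt{\pi_i}$, with independent standard Gaussian vectors $\mathbf g_i\in\mathbb R^{2k}$. For $p=(i,v)\in U\times\mathbb S^{2k-1}$, let
$$\xi_p=\psi_i+\langle\mathbf g_i,v\rangle/\sqrt{\pi_i}.$$
Then $\operatorname{Var}\xi_p\le\sigma^2$ and $Z=\max_p\xi_p$. For a finite set $A$ of indices, put $H_A=\max(0,\max_{p\in A}\xi_p)$. For $p\notin A$, Gaussian integration by parts gives
$$\mathbb E\big[H_{A\cup\{p\}}^2-H_A^2\big]\le2\,\mathbb E\big[\xi_p(\xi_p-H_A)_+\big]\le4\sigma^2\,\mathbb P(\xi_p>H_A).\tag{13}$$
Indeed, in the underlying standard Gaussians, the gradient of $(\xi_p-H_A)_+$ has norm at most $2\sigma\mathbf 1\{\xi_p>H_A\}$ almost everywhere.

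Let $A_\nu$ be an independent Poisson process that gives each state a $\mathrm{Poi}(\nu)$ number of uniform directions $v$. Apply the Poisson differentiation formula, then (13), then the Mecke equation (Last and Penrose, 2017):
$$\frac d{d\nu}\mathbb EH^2_{A_\nu}\le4\sigma^2\int\mathbb P(\xi_p>H_{A_\nu})\,dp=\frac{4\sigma^2}\nu\,\mathbb E\,\#\{p\in A_\nu:\xi_p>H_{A_\nu\setminus\{p\}}\}\le\frac{4\sigma^2}\nu.$$
Here $dp$ is counting measure on $U$ times uniform probability on the sphere.

At $\nu=1$, a union bound shows that the largest $\langle\mathbf g_i,v\rangle$ at state $i$ is stochastically dominated by one standard Gaussian $g_i'$. These maxima are independent of each other and of $\psi$. The variable $\max_i(\psi_i+g_i'/\sqrt{\pi_i})$ has mean $\Lambda_U$ and variance at most $\sigma^2$. Hence, for $\nu\ge1$,
$$\mathbb EH_{A_\nu}^2\le\Lambda_U^2+\sigma^2+4\sigma^2\ln\nu.\tag{14}$$

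Take $\zeta^2=\sigma^2/(\sigma^2+\mathbb EZ^2)$ and $\nu=\zeta^{-2}(3/\zeta)^{2k}$. The sphere has a $\zeta$-net of size at most $(3/\zeta)^{2k}$, so a cap of Euclidean radius $\zeta$ has measure at least $(\zeta/3)^{2k}$.

Condition on the Gaussians, and let $(i,v)$ attain $Z$. With probability at least $1-e^{-1/\zeta^2}\ge1-\zeta^2$, the set $A_\nu$ contains some $(i,v')$ with $|v-v'|\le\zeta$. In that case $H_{A_\nu}\ge Z-\zeta^2\bar\rho/2$, where $\bar\rho=\max_i\rho_i$. It follows that $H^2_{A_\nu}\ge Z^2-\zeta^2Z\bar\rho$.

Since $\mathbb E[Z\mid\rho]\ge\bar\rho$, we have $\mathbb E\bar\rho^2\le\mathbb EZ^2$. By Cauchy–Schwarz,
$$\mathbb EH^2_{A_\nu}\ge(1-2\zeta^2)\,\mathbb EZ^2\ge\Psi^2-2\sigma^2.$$
Combine this with (14) and $\zeta^{-2}\le2+\Psi^2/\sigma^2$. ∎

### 4.2. Matching Upper and Lower Bounds

**Theorem 8 (k-cover time of a positive set)** *For every demand $\mathbf k$ on a positive set,*
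$$\big|\mathbb E_o\tau_{\mathbf k}-\tfrac12\Psi(\mathbf k)^2\big|\le C\sigma^2\ln\big(2+\Psi(\mathbf k)^2/\sigma^2\big).$$
*In particular, if $M$ has no negative eigenvalue, then*
$$\big|t^{(k)}_{\rm cov}-\tfrac12\Psi_k^2\big|\le C\,t_{\rm hit}\,\ell_k.$$

**Proof** By (10), it suffices to estimate $T(\mathbf k)$. Write $\Psi=\Psi(\mathbf k)$. Lemma 4(c), Lemma 6 and two applications of (12) give
$$T(\mathbf k[\sigma^2])\le(\Psi+2\sqrt2\,\sigma)^2+3\sigma^2\le B:=2\Psi^2+19\sigma^2.$$
Put $h=\sigma^4/B$, $\Delta=\sigma^2(3+2\ln(B/\sigma^2))$ and $\mathbf j=\mathbf 1[h]$. Then $\Psi\sqrt h\le\sigma^2$ and $\mathbf j[h]\le\mathbf 1[2h]\le\mathbf k[\sigma^2]$. Hence Lemma 5 applies, with this $B$, to each of $\mathbf k$, $\mathbf 1$ and $\mathbf j$.

*Upper bound.* By Lemmas 5 and 6 and by (12),
$$T(\mathbf k)\le\Phi(\mathbf k[h])+\Delta\le\tfrac12(\Psi+\sqrt{2h})^2+\tfrac32\sigma^2+\Delta\le\tfrac12\Psi^2+C\Delta.$$

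*Lower bound.* We first show that $\Phi-W$ is small at $\mathbf j$, and then use its monotonicity.

The walk in Theorem 1 makes a $\mathrm{Poi}(\pi_ot)$ number of excursions, and $\int_0^\infty\mathbb P(\mathrm{Poi}(\pi_ot)=m)\,dt=1/\pi_o$. Therefore
$$T(\mathbf 1)\ge\int_0^\infty\mathbb P\Big(\min_{i\in U}\eta_i\le-\sqrt{2t}\Big)\,dt=\tfrac12\mathbb E\big(\max_{i\in U}\eta_i\big)^2\ge\tfrac12\Lambda_U^2.\tag{15}$$
By Lemma 6, (12), Lemma 7 with $k=1$, and (15),
$$\Phi(\mathbf j)\le\Phi(\mathbf j[h])\le\tfrac12\Psi(\mathbf 1)^2+C\sigma^2\le T(\mathbf 1)+C\Delta.$$
Lemma 5 gives $T(\mathbf j)\le\Phi(\mathbf j[h])+\Delta$ and $T(\mathbf 1)\le W(\mathbf j)+\Delta$. Thus
$$T(\mathbf j)-T(\mathbf 1)\le C\Delta,\qquad\Phi(\mathbf j)-W(\mathbf j)\le C\Delta.\tag{16}$$

Let $\mathbf a$ be the coordinatewise maximum of $\mathbf k$ and $\mathbf j$. The number of excursions needed for $\mathbf a$ is the larger of the numbers needed for $\mathbf k$ and for $\mathbf j$. Both are at least the number needed for $\mathbf 1$. Hence
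$$T(\mathbf a)\le T(\mathbf k)+T(\mathbf j)-T(\mathbf 1).$$
Now (16) and the monotonicity in Lemma 6 give
$$T(\mathbf k)\ge W(\mathbf a)-C\Delta\ge\Phi(\mathbf a)-C\Delta\ge\tfrac12\Psi^2-C\Delta.$$

For the last assertion, take $U=[n]$ and maximize over $o$. The error is at most $\Psi_k^2/4+C\sigma^2$. So $\Psi_k^2\le C(t^{(k)}_{\rm cov}+\sigma^2)$, and the logarithm is at most $C\ell_k$. ∎

**Lemma 9 (Upper tail)** *From any start, and for every $u\ge1$,*
$$\mathbb P\big(\sqrt{2\tau_{\mathbf k}}>\Psi(\mathbf k)+C\sigma\sqrt u\big)\le7e^{-u}.$$

**Proof** Let $a=\Psi(\mathbf k)+5\sigma\sqrt u$ and $m=\lceil\pi_oa^2/2\rceil$. Then $\mathbb Eb_m\ge a$. Since $\pi_o\Psi(\mathbf k)^2\ge2k_o-1$, we also have $m\ge k_o+\pi_o\sigma^2$. Lemmas 2, 4(c) and 6, together with concentration of $b_m$ and $Z$, give
$$\mathbb P(N^m\not\ge\mathbf k)\le2\,\mathbb P(b_m<Z+\sqrt2\,\sigma)\le4e^{-u}.$$

By (4), the chain reaches $o$ within $\sigma^2u$ steps, except with probability $2e^{-u}$. The moments in (4) also allow Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). Except with probability $e^{-u}$, the next $m$ excursions have total length at most
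$$m/\pi_o+2\sqrt{u\,t_{\rm hit}\,m/\pi_o}+u\,t_{\rm hit}.$$
The claim follows because $m/\pi_o\le a^2/2+\sigma^2$. ∎

## 5. The k-cover Time of Reversible Chains

### 5.1. The General Formula

A general chain has negative eigenvalues. We show that, after a small amount of laziness is added, its state space splits into few positive sets.

**Theorem 10 (k-cover time of reversible chains)** *For every irreducible reversible chain and every $k\ge1$,*
$$\Big|\sqrt{2t^{(k)}_{\rm cov}}-\Psi_k\Big|\le C\sqrt{t_{\rm hit}\,\ell_k}.$$
*For $\delta\in(0,1)$ and any start, with probability at least $1-\delta$,*
$$\sqrt{2\tau^{(k)}_{\rm cov}}\le\Psi_k+C\sqrt{t_{\rm hit}\big(\ell_k+\ln(1/\delta)\big)}.$$
*Along any sequence with $t_{\rm hit}=o(t^{(k)}_{\rm cov})$, we have $2\tau^{(k)}_{\rm cov}/\Psi_k^2\to1$ in $L^1$, uniformly over starts.*

**Proof** Put $r=\lceil2+\Psi_k^2/\sigma^2\rceil$, so that $\Psi_k/\sqrt r\le\sigma$. Let $M'=(1-1/r)M+I/r$. This chain has stationary distribution $\pi$, commute times $\kappa_{ij}/(1-1/r)$, and hitting time at most $2t_{\rm hit}$.

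We couple its trajectory $X'$ with a trajectory $X$ of $M$ in the usual way. At each step, $X'$ repeats its state with probability $1/r$, and otherwise takes the next step of $X$.

*The partition.* Following Lovász (1966), color $[n]$ with $r$ colors so as to minimize the total conductance between distinct states of equal color. Recoloring a single state cannot lower this total. So each class $U$ satisfies
$$\sum_{j\in U\setminus\{i\}}p_{ij}\le1/r\qquad(i\in U).$$
Thus $M'_{UU}$ is diagonally dominant, and every nonempty class is positive for $M'$.

*Comparison of the fields.* Let $\Psi_U$ be (2) with the maximum restricted to $U$. Let $\Psi'_U$ be the quantity $\Psi(k\mathbf 1)$ of Section 4 for $M'$ and $U$. For distinct $i,j\in U$, the variances of the increments of the two fields differ by
$$\Big|\frac{\kappa_{ij}}{r-1}-\frac{2\theta p_{ij}}{\pi_j}\Big|\le\frac{2\kappa_{ij}}r,$$
by (3). Add an independent copy of $\sqrt{2/r}\,\eta$ to either field and apply the Sudakov–Fernique inequality. By (8),
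$$|\Psi_U'-\Psi_U|\le\sqrt{2/r}\,\Lambda\le\sqrt2\,\sigma.\tag{17}$$
With $\psi$ pinned at one state, each class maximum in (2) is $\sqrt2\sigma$-Lipschitz. Concentration and a union bound give
$$\Psi_k-C\sigma\sqrt{\ln r}\le\max_U\Psi_U\le\Psi_k.\tag{18}$$

*Lower bound.* The chain $X'$ has visited all states $k$ times once it has taken $\tau^{(k)}_{\rm cov}$ steps of $X$. Its $k$-cover time is therefore at most $t^{(k)}_{\rm cov}/(1-1/r)$. Theorem 8 gives, for every class,
$$2t^{(k)}_{\rm cov}\ge(1-1/r)\big((\Psi_U')^2-C\sigma^2\ln r\big).$$
By (17) and (18), $\sqrt{2t^{(k)}_{\rm cov}}\ge\Psi_k-C\sigma\sqrt{\ln r}$.

*Upper bound.* Let $k'=k+\lfloor4k/r\rfloor$. Condition on $X$, and suppose that some state $i$ has fewer than $k$ visits by time $t$. It then occurs at most $k$ times in $X_0,\dots,X_t$. The expected number of repetitions of these occurrences in $X'$ is at most $k/(r-1)\le2k/r$. By Markov's inequality, with probability at least $1/2$, the chain $X'$ has fewer than $k'$ visits to $i$ by time $t$. Hence
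$$\mathbb P(\tau^{(k)}_{\rm cov}>t)\le2\sum_U\mathbb P\big(X'\text{ has not visited all of }U\ k'\text{ times by time }t\big).$$
By Lemma 2 and (8), replacing $k$ by $k'$ raises $\Psi_U'$ by at most $\sqrt{8k/(r\pi_*)}\le\sqrt8\,\sigma$. Lemma 9, (17) and (18) now give, for $u\geq1$,
$$\mathbb P\Big(\sqrt{2\tau^{(k)}_{\rm cov}}>\Psi_k+C\sigma\sqrt u\Big)\le14re^{-u}.\tag{19}$$
Integrating this tail yields $\sqrt{2t^{(k)}_{\rm cov}}\le\Psi_k+C\sigma\sqrt{\ln r}$.

The error $C\sigma\sqrt{\ln r}$ is at most $\Psi_k/2+C\sigma$. The lower bound therefore implies $\ln r\le C\ell_k$, which proves the first two assertions.

Finally, suppose $t_{\rm hit}=o(t^{(k)}_{\rm cov})$. By (19), the positive part of $2\tau^{(k)}_{\rm cov}/\Psi_k^2-1$ tends to zero in mean. The mean of this difference also tends to zero, because $t^{(k)}_{\rm cov}-t_{\rm hit}\le\mathbb E_i\tau^{(k)}_{\rm cov}\le t^{(k)}_{\rm cov}$ for all $i$. Convergence in $L^1$ follows. ∎

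### 5.2. Sharp Constants and the Cost of Further Covers

**Corollary 11 (Sharp constants)** *Every irreducible reversible chain satisfies*
$$\sqrt{t^{(k)}_{\rm cov}}\le\sqrt{t_{\rm cov}}+\sqrt{(k-1)/\pi_*}+C\sqrt{t_{\rm hit}\ell_k}.$$
*If $\pi$ is uniform, then also*
$$\sqrt{t^{(k)}_{\rm cov}}\ge\sqrt{t_{\rm cov}}+\sqrt{kn}-C\sqrt{n\ln n}-C\sqrt{t_{\rm hit}\ell_k}.$$

**Proof** Lemma 2 gives $\Psi_k\le\Psi_1+\sqrt{2(k-1)/\pi_*}$. For uniform $\pi$, Jensen's inequality gives
$$\Psi_k\ge\mathbb E\max_i\psi_i+\sqrt{(2k-1)n},\qquad \Psi_1\le\mathbb E\max_i\psi_i+\sqrt{2n(1+\ln n)}.$$
The second bound uses that $\chi_2^2/2$ is a unit exponential. Apply Theorem 10 at $1$ and at $k$. ∎

For small $k$ there is an additive bound, with no assumption on the spectrum.

**Theorem 12 (Cost of further covers)** *Every irreducible reversible chain satisfies*
$$\tfrac12\Lambda^2-t_{\rm hit}\le t_{\rm cov}\le t^{(k)}_{\rm cov}\le\tfrac12\Lambda^2+Ck\,t_{\rm hit}\,\ell_k.$$
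*In particular, $t^{(2)}_{\rm cov}-t_{\rm cov}=O(t_{\rm hit}\ln\ln n)$ for $n\geq3$.*

**Proof** The first inequality follows from (10) and (15), neither of which uses positivity.

For the last inequality, take $M'=(I+M)/2$ and couple $X'$ with $X$ as before. The chain $M'$ has nonnegative spectrum and free field $\sqrt2\,\eta$. Its hitting time lies in $[t_{\rm hit},2t_{\rm hit}]$, and its $k$-cover time is at most $2t^{(k)}_{\rm cov}$. By Theorem 8 and Lemma 7, its $k$-cover time is at most $\Lambda^2+Ck\,t_{\rm hit}\ell_k$.

Stop when $X'$ completes its $k$-cover. By Wald's identity, $X$ has then taken at most $\frac12\Lambda^2+Ck\,t_{\rm hit}\ell_k$ steps on average. This use of the coupling also appears in Holmes and Peres (2026, Proposition 2.1). Let $J$ be the number of states that $X$ has so far visited fewer than $k$ times.

Mark a state $i\ne X_0$ if none of the first $k-1$ visits of $X$ to $i$ is repeated in $X'$. Given $X$, the marks are independent, each with probability $2^{1-k}$. No marked state is counted by $J$.

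List the states other than $X_0$ in decreasing order of the time of their $k$th visit by $X$. Those counted by $J$ form an initial segment without marks. Allowing for $X_0$, we get $\mathbb EJ\le2^{k-1}$. By the strong Markov property and (5), the expected number of further steps that $X$ needs is at most
$$\sigma^2\big(k+\ln(1+\mathbb EJ)\big)\le2k\sigma^2.$$
This proves the last inequality. Finally, (5) gives $\ell_2=O(\ln\ln n)$. ∎

The bound for the second cover is attained by the coupon collector, for whom $t_{\rm hit}=n$ and the cost is asymptotic to $n\ln\ln n$ (Newman and Shepp, 1960).

**Example 1 (Evaluating the formula)** In the first two cases, let $k\sim c\ln n$ with $c>0$, and put $I_c(y)=y-c-c\ln(y/c)$. For $y\ge c$, Cramér's theorem gives $\mathbb P(\chi_{2k}^2>2y\ln n)=n^{-I_c(y)+o(1)}$. The torus estimates used below are standard (Aldous and Fill, 2002).

1. *Independent uniform samples.* Here $\psi=0$. We recover the classical value $t^{(k)}_{\rm cov}\sim yn\ln n$, where $y>c$ solves $I_c(y)=1$. At $c=1$ this gives $y\approx3.146$. The free field expression from the introduction would give $4$.

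2. *Simple random walk on a torus of fixed dimension $d\ge3$.* Let $G_d$ be the Green function of $\mathbb Z^d$ at the origin. Then $\kappa_{ij}\sim2G_dn$ as the distance between $i$ and $j$ grows. Normalized to have sum zero, $\psi$ has variance $(G_d-1+o(1))n$ at every state. A union bound gives an upper estimate for $\Psi_k$. The Sudakov–Fernique comparison with independent variables, on $n^{1-o(1)}$ well-separated states, gives a matching lower estimate. Hence
$$t^{(k)}_{\rm cov}\sim n\ln n\max_{y\ge c,\ I_c(y)\le1}\Big(\sqrt y+\sqrt{(G_d-1)(1-I_c(y))}\Big)^2.$$

3. *The two-dimensional torus.* Here $t_{\rm hit}\asymp n\ln n$ and $t_{\rm cov}\asymp n\ln^2n$. Corollary 11 gives $t^{(k)}_{\rm cov}\sim(\sqrt{t_{\rm cov}}+\sqrt{kn})^2$, uniformly in $k$.

4. *A slow walk on the complete graph.* Let $M=(1-1/n)I+\mathbf 1\mathbf 1^T/n^2$. Then $t_{\rm hit}=n^2$ and $t_{\rm cov}=n^2(\ln n+O(1))$. The $\psi_i$ may be taken independent with variance $n^2-n$, and the chi terms change $\Psi_1$ by $O(\sqrt{n\ln n})$. The usual expansion for a maximum of independent Gaussians gives
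$$\tfrac12\Psi_1^2=n^2\big(\ln n-\tfrac12\ln\ln n+O(1)\big).$$
So the error $t_{\rm hit}\ell_k$ in Theorem 8 is attained, up to a constant, at $k=1$.

### 5.3. Learning and Testing Reversible Chains

Consider the tasks of Chan, Ding and Li (2021): learning, uniformity testing, identity testing, closeness testing, and the tolerant versions of these tests. All use the distance $\|M-M'\|_\infty=\max_i\sum_j|p_{ij}-p'_{ij}|$. Each has a *row problem*, namely the same task for distributions on $[n]$ in $\ell_1$ distance.

**Theorem 13 (Sample complexity with sharp constants)** *Suppose the row problem can be solved from $k$ independent samples per distribution, with failure probability at most $\delta/(2n)$. Then the problem for irreducible reversible chains can be solved with failure probability at most $\delta$ from trajectories of any length at least*
$$\frac12\Big(\Psi_k+C\sqrt{t_{\rm hit}(\ell_k+\ln(1/\delta))}\Big)^2.$$
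*In particular, the following length suffices:*
$$\Big(\sqrt{t_{\rm cov}}+\sqrt{k/\pi_*}+C\sqrt{t_{\rm hit}(\ell_k+\ln(1/\delta))}\Big)^2.$$
*The parameters are those of the reference chain for uniformity and identity testing, and of either chain for closeness testing. For learning and tolerant testing, the length condition is required for each observed chain.*

**Proof** We use the reduction of Chan, Ding and Li. In an infinite trajectory, the successors of the first $k$ visits to $i$ are independent samples from row $i$. Run the row algorithm on these samples. A learner outputs the estimated rows. A tester accepts if every row has enough samples and every row test accepts.

The probability that some row algorithm errs is at most $\delta/2$. Missing samples can cause an error only in learning or under the null hypothesis. In those cases, Theorem 10 bounds the probability of missing samples by $\delta/4$ for each of the at most two trajectories. The extra step needed to see the last successor is absorbed in $C$.

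The second length suffices by Lemma 2 and Theorem 10 at $k=1$. ∎

The earlier analysis uses length $C(t_{\rm cov}+k/\pi_*)\ln(2/\delta)$. In Theorem 13 the leading term has no unspecified constant, and the explicit factor $\ln(1/\delta)$ is attached to $t_{\rm hit}$.

The first length in Theorem 13 is also the exact threshold for this reduction. Suppose $t_{\rm hit}=o(t^{(k)}_{\rm cov})$, and fix $c>0$. By Theorem 10, a trajectory of length $(1-c)\Psi_k^2/2$ leaves some row short of samples with probability tending to one. This is a statement about the reduction, not a minimax lower bound over all algorithms.

## 6. Conclusion and Open Problems

For reversible chains, the $k$-cover time is asymptotic to $\Psi_k^2/2$ as soon as it dominates the hitting time. For chains with nonnegative spectrum, this formula is accurate to $O(t_{\rm hit}\ell_k)$. It also identifies the trajectory length needed by the reduction to independent samples.

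We leave three questions. First, is there an explicit formula with additive error $O(t_{\rm hit}\ell_k)$ for all $k$ when negative eigenvalues are present? The partition in Theorem 10 loses more than this. Second, what replaces $\Psi_k$ for non-reversible chains? Third, Chan, Ding and Li asked for the cost of a second cover on the cycle, the path and the torus. Theorem 12 bounds it by $O(n\ln\ln n)$ on tori of fixed dimension at least three, and by $O(n\ln n\ln\ln n)$ in dimension two. It gives nothing new for the cycle or the path, where $t_{\rm hit}\asymp t_{\rm cov}$.
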